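# On the Newton–Kantorovich hypothesis near the existence threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $h=2\ell\eta$ and $h_0=2\ell_0\eta$ be the Kantorovich numbers formed with the Lipschitz and center-Lipschitz constants of the derivative. The condition $h_0\le1$ guarantees a solution. When $h=1+\varepsilon$, the known majorizing sequences give convergence of Newton's method only if $1-h_0$ is at least of order $\varepsilon$. We prove that, in every Banach space and for all sufficiently small $\varepsilon$, it suffices that $1-h_0\ge\exp(-(\log\frac1\varepsilon)^{1+\alpha})$, where $\alpha>0$ is an absolute constant. This margin is smaller than every power of $\varepsilon$. A three-dimensional example shows that some margin is needed. For real scalar equations we give an explicit criterion, which is exact when $\ell\le12\ell_0$.

*MSC:* 65H10; 65J15; 49M15

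*Keywords:* Newton's method; Banach space; Semilocal convergence; Center-Lipschitz condition; Newton path

## 1. Introduction

We consider the equation
$$F(x)=0,\tag{1}$$
where $F$ is a Fréchet-differentiable map from an open convex subset $D$ of a Banach space $X$ into a Banach space $Y$. We ask which data at a point $x_0\in D$ ensure the convergence of Newton's method
$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0).\tag{2}$$
Write $U$ and $\bar U$ for open and closed balls. Throughout, $F'(x_0)$ is invertible, $\eta>0$, $0<\ell_0\le\ell$, $\bar U(x_0,2\eta)\subseteq D$, and for $x,y\in\bar U(x_0,2\eta)$,
$$\begin{aligned}\|F'(x_0)^{-1}F(x_0)\|&\le\eta,\\ \|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|&\le\ell_0\|x-x_0\|,\\ \|F'(x_0)^{-1}[F'(x)-F'(y)]\|&\le\ell\|x-y\|.\end{aligned}\tag{3}$$
We set $h=2\ell\eta$ and $h_0=2\ell_0\eta$.

Kantorovich's theorem [10] gives convergence for $h\le1$. Argyros [1, Theorem 1] estimated the inverses in (2) with $\ell_0$ and reached
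$$h+h_0\le2.\tag{4}$$
Argyros and Hilout [3] weakened this to
$$4h_0+\sqrt{h_0h}+\sqrt{h_0h+8h_0^2}\le8,\tag{5}$$
the best published closed-form condition we know for comparable $\ell$ and $\ell_0$. Later work computes $\ell$ on smaller domains; see, e.g., [2]. There are also conditions free of $\ell$, such as $\ell_0\eta\le(14-4\sqrt6)/25$ [8] and $\ell_0\eta\le3-2\sqrt2$ [5].

No criterion can pass $h_0=1$, since $\ell_0x^2/2-x+\eta$ has no real zero for $h_0>1$. How close to this threshold can one come when $h=1+\varepsilon$? Condition (4) requires $1-h_0\ge\varepsilon$, and (5) requires $1-h_0\ge\varepsilon/11+O(\varepsilon^2)$. A linear margin is unavoidable for the underlying majorizing sequences (Remark 1).

Our approach is to compare the iterates with Newton sequences started later, at points of the Newton path. That path is classical [4], and its position is controlled by $\ell_0$ alone. The comparison uses auxiliary points whose distances follow the logistic map. The construction was suggested by the description of Newton iterates through Horton–Strahler numbers of trees [6], and by the limit theory of those numbers [11]. The proofs use neither.

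We obtain the following results.

1. In every Banach space, for small $\varepsilon$, the margin $\exp(-(\log\frac1\varepsilon)^{1+\alpha})$ suffices (Theorem 1).
2. On the real line, $h_0\le1$ suffices exactly when $\ell/\ell_0<3+\sqrt{10}$, and we find the exact criterion for $\ell/\ell_0\le12$ (Theorem 2).
3. In general spaces a positive margin is needed for every $\varepsilon>0$ (Example 1).

## 2. Semilocal convergence analysis

Assume $h_0\le1$ and $h\le L:=1+\varepsilon$, where $0<\varepsilon\le1/100$. Replace $F$ by $x\mapsto(2\eta)^{-1}F'(x_0)^{-1}F(x_0+2\eta x)$. On the closed unit ball we then have
$$\|F(0)\|\le\tfrac12,\qquad\|F'(x)-I\|\le h_0\|x\|,\qquad\|F'(x)-F'(y)\|\le L\|x-y\|.$$
We keep this normalization until Theorem 1. The letter $C$ denotes absolute constants, which may change from line to line.

Put $u(x)=1-\|x\|$. If $u(x)>0$, the Banach lemma gives $\|F'(x)^{-1}\|\le1/u(x)$, so $\mathcal N(x)=x-F'(x)^{-1}F(x)$ is defined. A *Newton sequence* is any orbit of $\mathcal N$.

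Let $T_y(w)=F(y)+F'(y)(w-y)$. Taylor's formula gives $\|F(z)-T_y(z)\|\le\frac L2\|z-y\|^2$. Since
$$T_y(w)-T_z(w)=T_y(z)-F(z)+[F'(y)-F'(z)](w-z),$$
we have
$$\|T_y(w)-T_z(w)\|\le L\|y-z\|\big(\|w-z\|+\tfrac12\|y-z\|\big).\tag{6}$$
For $w=\mathcal N(z)$, the vector on the left is $F'(y)(\mathcal N(z)-\mathcal N(y))$. Using (6) also with $y$ and $z$ interchanged, we get
$$\|\mathcal N(y)-\mathcal N(z)\|\le\frac{L\|y-z\|}{u(y)}\Big(\min\{\|\mathcal N(z)-z\|,\|\mathcal N(z)-y\|\}+\tfrac12\|y-z\|\Big).\tag{7}$$

We begin with the scalar sequences that will serve for comparison.

**Lemma 1.** *For $\sigma\ge3/4$ define*
$$\nu_0(\sigma)=\tfrac12,\qquad\nu_{n+1}=\frac{\nu_n(1-\nu_n)}\sigma,\qquad\mu_n=\sigma-1+\nu_n.$$
*Then $0<\nu_n\le\frac12$, $\mu_n>0$, $\mu_{n+1}=\mu_n(\sigma-\nu_n)/\sigma$, and $\nu_n\le\frac12\sigma^{-n}$. Moreover, $\nu_n$ is non-increasing in $\sigma$, and for $0<t\le\frac14$,*
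$$\nu_n(1+t)\le e^{-tn/2},\qquad\mu_n(1-t)\le e^{-tn/2}.\tag{8}$$

**Proof.** The assertions about $\nu_n$ follow by induction, since $\nu(1-\nu)$ increases on $[0,\frac12]$. The recurrence for $\mu_n$ follows by substitution and shows that $\mu_n>0$. For $\sigma=1-t$ this means $\nu_n>t$, whence $\mu_{n+1}\le(1-t)\mu_n$. Finally, $1+t\ge e^{t/2}$. □

**Lemma 2.** *There is a $1$-Lipschitz curve $\gamma:[0,1]\to X$ with*
$$\gamma(1)=0,\qquad F(\gamma(s))=s^2F(0),\qquad u(\gamma(s))\ge s,$$
*and $\gamma'(s)=2sF'(\gamma(s))^{-1}F(0)$ for $s>0$. In particular, $x^*=\gamma(0)$ solves* (1).

**Proof.** Solve the differential equation backwards from $\gamma(1)=0$ in the open unit ball, where its right side is locally Lipschitz. Differentiation shows that $F(\gamma(s))=s^2F(0)$.

The function $v=u\circ\gamma$ satisfies $|v'|\le\|\gamma'\|\le s/v$ almost everywhere. Hence $v(s)^2\ge s^2$ and $\|\gamma'\|\le1$. The solution therefore continues to all $s>0$ and has a limit at $0$. □

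For $0<r\le1$ define a curve $\Gamma_r$ by
$$\Gamma_r(s)=\gamma(r)-(r-s)\gamma'(r)\quad(r/2\le s\le r),\qquad\Gamma_r(s/2)=\mathcal N(\Gamma_r(s)),$$
for as long as the points stay in the open unit ball. The two formulas agree at $r/2$. The iterates (2) are the points $\Gamma_1(2^{-n})$.

For $n\ge1$, let the *defect* $\delta_n$ be the least $\delta\in[\varepsilon,\frac12]$ such that, for all $r\in(0,1]$ and $s\in[2^{-n}r,r]$, the point $\Gamma_r(s)$ is defined and
$$u(\Gamma_r(s))\ge(1-\delta)s,\qquad\|\Gamma_r(s/2)-\Gamma_r(s)\|\le(1+\delta)s/2.\tag{9}$$
If there is no such $\delta$, put $\delta_n=\infty$. The sequence $\{\delta_n\}$ is non-decreasing. Our goal is to keep it small for many more than $\log(1/\varepsilon)$ steps.

**Lemma 3.** *We have $\delta_1=\varepsilon$, and $\delta_{n+1}\le7\delta_n$ if $\delta_n\le1/100$. If $n\delta_n\le\frac12$, then $\Gamma_r$ is $(1+Cn\delta_n)$-Lipschitz on $[2^{-n-1}r,r]$.*

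**Proof.** For $r/2\le s\le r$ we have $u(\Gamma_r(s))\ge s$ and $T_{\gamma(r)}(\Gamma_r(s))=r(2s-r)F(0)$. Thus
$$\|F(\Gamma_r(s))\|\le\tfrac12r(2s-r)+\tfrac L2(r-s)^2\le\tfrac L2s^2,$$
and $\delta_1=\varepsilon$.

If (9) holds at $s$, then $u(\Gamma_r(s/2))\ge(1-3\delta)s/2$. By Taylor's formula the next step has length at most $\frac{(1+\delta)^3}{1-3\delta}\frac s4$. This is at most $(1+7\delta)\frac s4$ for $\delta\le1/100$.

The curve is $1$-Lipschitz on $[r/2,r]$. Apply (7) and (9) on arbitrarily fine partitions. From one dyadic interval to the next, the Lipschitz constant grows by a factor of at most $L(1+\delta_n)/(1-\delta_n)$. This proves the last assertion. □

Lemmas 4 and 5 below hold for every sufficiently large absolute constant $K$. We fix one such $K\ge100$.

**Lemma 4.** *Let $0<\rho<r\le1$, $s\in[r/2,r]$, $s_j=2^{-j}s$ and $x_j=\Gamma_r(s_j)$. If $K^{j+1}\varepsilon\le1$ and $\sigma:=\rho/s_j\ge2$, then*
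$$\|x_j-\gamma(\rho)\|\le\big(\sigma-1+C\sigma(e^{-\sigma}+K^j\varepsilon)\big)s_j.$$

**Proof.** Let $\{y_n\}$ be Newton's iteration for $F(y)=\rho^2F(0)$, started at $y_0=\gamma(r)$. Put $w_0=r$ and $w_{n+1}=(w_n^2+\rho^2)/(2w_n)$. Then $w_n/2\le w_{n+1}\le w_n$ and $w_n\ge\max\{\rho,s_n\}$. Note that
$$F'(y_n)(x_{n+1}-y_{n+1})=T_{y_n}(x_{n+1})-T_{x_n}(x_{n+1})-\rho^2F(0).$$
Taylor's formula and (6) give
$$\begin{aligned}u(y_{n+1})&\ge u(y_n)-\|y_{n+1}-y_n\|,\\ \|y_{n+2}-y_{n+1}\|&\le\frac{L\|y_{n+1}-y_n\|^2}{2u(y_{n+1})},\\ \|y_{n+1}-\gamma(\rho)\|&\le\frac{L\|y_n-\gamma(\rho)\|^2}{2u(y_n)},\\ \|x_{n+1}-y_{n+1}\|&\le\frac{\rho^2+L\|x_n-y_n\|\big(2\|x_{n+1}-x_n\|+\|x_n-y_n\|\big)}{2u(y_n)}.\end{aligned}$$
For $L=1$ these become equalities when
$$u(y_n),\quad\|y_{n+1}-y_n\|,\quad\|y_n-\gamma(\rho)\|,\quad\|x_n-y_n\|,\quad\|x_{n+1}-x_n\|$$
are replaced by the model values
$$w_n,\quad w_n-w_{n+1},\quad w_n-\rho,\quad w_n-s_n,\quad s_n/2.$$

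Suppose the first quantity is at least its model value minus $Ew_n$, and the others are at most their model values plus $Ew_n$, where $\varepsilon\le E\le1/K$. All model values lie in $[0,w_n]$, and the denominators are comparable to $w_n$. So the first four bounds hold at index $n+1$ with $CE$ in place of $E$. Lemma 3 supplies the fifth. At $n=0$ we may take $E=\varepsilon$, so by induction we may take $E=K^n\varepsilon$ for $n\le j$. Hence
$$\|x_j-\gamma(\rho)\|\le\rho-s_j+2(w_j-\rho)+2K^j\varepsilon w_j.$$
As is well known (cf. [7]), $w_j=\rho\coth(2^j\operatorname{artanh}(\rho/r))$. Since $2^{j+1}\rho/r\ge\sigma$, we have $w_j-\rho\le2\rho/(e^\sigma-1)$, and the claim follows. □

We now introduce the auxiliary points. Fix $s>0$ and put $s_n=2^{-n}s$. Let $\{x_n\}$ and $\{p_n^\sigma\}$, for $\sigma$ in a set $\Sigma\subset[\frac34,\infty)$, be Newton sequences. Define
$$q_0^\sigma=x_1,\qquad q_{n+1}^\sigma=x_{n+1}-F'(p_n^\sigma)^{-1}T_{q_n^\sigma}(x_{n+1}).\tag{10}$$
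For $\tau\le\sigma$ in $\Sigma$, put
$$a_n^\sigma=\frac{\|q_n^\sigma-x_n\|}{s_n},\quad b_n^\sigma=\frac{\|q_n^\sigma-p_n^\sigma\|}{s_n},\quad c_n^{\sigma\tau}=\frac{\|q_n^\tau-q_n^\sigma\|}{s_n},\quad d_n^\sigma=\frac{\|x_{n+1}-q_n^\sigma\|}{s_n}.$$
Their *model values* are, in order,
$$\nu_n(\sigma),\qquad\mu_n(\sigma),\qquad\nu_n(\tau)-\nu_n(\sigma),\qquad\tfrac12-\nu_n(\sigma).$$
Let $E_n(\Sigma)$ be the least $E\ge0$ such that no $a_n^\sigma$, $b_n^\sigma$ or $c_n^{\sigma\tau}$ exceeds its model value by more than $E$. We shall assume
$$u(p_n^\sigma)\ge(\sigma-\zeta)s_n,\qquad\|p_n^\sigma-p_n^\tau\|\le(\sigma-\tau+\zeta)s_n\qquad(\tau\le\sigma\text{ in }\Sigma).\tag{11}$$

Write $p=p_n^\sigma$, $q=q_n^\sigma$ and $w=x_{n+1}$. From (10) and $T_{x_n}(w)=0$ we obtain
$$\begin{aligned}F'(p)(q_{n+1}^\sigma-w)&=T_{x_n}(w)-T_q(w),\\ F'(p)(q_{n+1}^\sigma-p_{n+1}^\sigma)&=T_p(w)-T_q(w),\\ F'(p)(q_{n+1}^\tau-q_{n+1}^\sigma)&=[F'(p)-F'(p_n^\tau)](q_{n+1}^\tau-w)+T_q(w)-T_{q_n^\tau}(w),\\ F'(w)(x_{n+2}-q_{n+1}^\sigma)&=T_q(w)-F(w)+[F'(p)-F'(w)](q_{n+1}^\sigma-w).\end{aligned}$$
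Provided $F$ is evaluated only in the open unit ball, (6) and (11) yield
$$\begin{aligned}a_{n+1}^\sigma&\le\frac L{\sigma-\zeta}\,a_n^\sigma(2d_n^\sigma+a_n^\sigma),\\ b_{n+1}^\sigma&\le\frac L{\sigma-\zeta}\,b_n^\sigma(2d_n^\sigma+b_n^\sigma),\\ c_{n+1}^{\sigma\tau}&\le\frac L{\sigma-\zeta}\big[(\sigma-\tau+\zeta)a_{n+1}^\tau+c_n^{\sigma\tau}(2d_n^\tau+c_n^{\sigma\tau})\big],\end{aligned}\tag{12}$$
and
$$d_{n+1}^\sigma\le\frac{2Ls_{n+1}}{u(x_{n+1})}\big[(d_n^\sigma)^2+(b_n^\sigma+d_n^\sigma)a_{n+1}^\sigma\big].\tag{13}$$
For $L=1$, $\zeta=0$ and $u(x_{n+1})=s_{n+1}$, the model values satisfy (12) and (13) with equality. For $a$ and $b$ this is Lemma 1. For $c$ and $d$ it follows from
$$\big(\nu_n(\tau)-\nu_n(\sigma)\big)\big(1-\nu_n(\tau)-\nu_n(\sigma)\big)=\tau\nu_{n+1}(\tau)-\sigma\nu_{n+1}(\sigma),\qquad(\tfrac12-\nu_n)^2=\tfrac14-\sigma\nu_{n+1}.$$

**Lemma 5.** *Let $\zeta\ge\varepsilon\max\{1,\sup\Sigma\}$ and $K^m\zeta\le1$. Suppose that* (11) *and $u(x_n)\ge(1-\zeta)s_n$ hold for $n\le m$, and that*
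$$\|x_1-x_0\|\le(\tfrac12+\zeta)s,\qquad\|x_1-p_0^\sigma\|\le(\sigma-\tfrac12+\zeta)s\quad(\sigma\in\Sigma).\tag{14}$$
*Then the points $q_m^\sigma$ are defined and $E_m(\Sigma)\le K^m\zeta$.*

**Proof.** We show by induction that all four quantities exceed their model values by at most $E=K^n\zeta$. For $n=0$ this follows from (14), since $c_0=d_0=0$.

Let $n<m$, so that $E\le1/K$. Then $u(q_n^\sigma)\ge(\frac12-2E)s_n>0$ and $L/(\sigma-\zeta)\le\sigma^{-1}(1+CE/\sigma)$. Since $\mu_n\le\sigma$, (12) gives
$$a_{n+1}^\sigma\le\nu_{n+1}+CE/\sigma,\qquad b_{n+1}^\sigma\le\mu_{n+1}+CE,$$
and an excess of at most $CE$ for $c_{n+1}^{\sigma\tau}$. In (13) we have $b_n^\sigma+d_n^\sigma\le\sigma$ and $\nu_{n+1}\le1/(4\sigma)$, so the excess of $d_{n+1}^\sigma$ is also at most $CE$. No constant depends on $\sigma$, and it suffices to take $K\ge C$. □

The next lemma is the central estimate. When $\Sigma$ is a short interval around $1$, we can dispense with (13), and the growth factor $K$ drops to nearly $1$.

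**Lemma 6.** *There is an absolute constant $C_1\ge1$ with the following property. Let $0<t\le\frac14$, $\Sigma=[1-t,1+t]$ and $\zeta\ge\varepsilon$. Suppose that, at some index $n$, the points $x_n,p_n^\sigma,q_n^\sigma$ are defined,* (11) *holds, and*
$$\|p_{n+1}^{1+t}-p_n^{1-t}\|\le\big(\tfrac12(1-3t)+\zeta\big)s_n.\tag{15}$$
*Put $E=E_n(\Sigma)$, $\xi=e^{-tn/2}+\zeta$ and $Z=E+\xi$. If $E\le t$ and $C_1Z\le\frac12$, then the next points are defined, and*
$$u(x_n)\ge(1-C_1Z)s_n,\qquad\|x_{n+1}-x_n\|\le(1+C_1Z)s_n/2,\tag{16}$$
$$E_{n+1}(\Sigma)\le(1+C_1t)E+C_1\xi.\tag{17}$$

**Proof.** Measure all distances, and $u$, in units of $s_n$. Put $p=p_n^{1+t}$ and $\bar p=p_n^{1-t}$. Since $\|x_n-p_n^\sigma\|\le a_n^\sigma+b_n^\sigma$, (8) gives
$$\|x_n-p\|\le t+2Z,\qquad\|x_n-\bar p\|\le t+2Z.$$
Hence $u(x_n)\ge1-3Z$, and (15) gives $\|\mathcal N(p)-x_n\|\le\frac12(1-t)+3Z$. By (7) with $y=x_n$ and $z=p$,
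$$\|x_{n+1}-\mathcal N(p)\|\le\tfrac t2+CZ.$$
Using (15) again, $\|x_{n+1}-\bar p\|\le\frac12-t+CZ$. This proves (16). Also, $u(q_n^\sigma)\ge\frac12-4Z>0$ if $C_1$ is large.

For $\sigma\in\Sigma$, the triangle inequality through $\bar p$ and $q_n^{1-t}$ gives
$$d_n^\sigma\le\|x_{n+1}-\bar p\|+b_n^{1-t}+c_n^{\sigma,1-t}\le\tfrac12-\nu_n(\sigma)+CZ.\tag{18}$$
Here we used $\nu_n(1-t)=t+\mu_n(1-t)$ and (8).

Insert (18) into (12). Each of the products $a(2d+a)$, $b(2d+b)$ and $c(2d+c)$ is at most $(P+E)(Q+CZ)$, where $P$ and $Q$ are the model values of its two factors. By Lemma 1, $0\le P\le2t+\xi$ and $0\le Q\le1+t$. Since $E\le t$,
$$(P+E)(Q+CZ)\le PQ+(1+t)E+C(3t+\xi)Z\le PQ+(1+Ct)E+C\xi.$$
Moreover, $L/(\sigma-\zeta)\le(1+C\zeta)/\sigma$ and $1/\sigma\le1+2t$. This proves the bound in (17) for $a$ and $b$. The additional term for $c$ exceeds its model value by at most $C(tZ+\zeta)$, because $\sigma-\tau\le2t$. So the bound holds for $c$ too. □

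From now on, $k$ is the largest integer with $K^{5k}\varepsilon\le1$. We take $\varepsilon$ so small that $k$ exceeds a large absolute constant. By Lemma 3,
$$\delta_{3k}\le e^{-2k}.\tag{19}$$
The next lemma provides the initial condition (14).

**Lemma 7.** *There are an integer $i\in[1,k]$ and a number $g\in[k/(\log k)^C,k]$, depending only on $k$, with the following property. Let $r,s,s_j,x_j$ be as in Lemma 4, and put $\rho=\frac32s_k$. Then*
$$\|x_{k+i}-\Gamma_\rho(\tfrac32s_{k+i})\|\le(\tfrac12+e^{-g})s_{k+i}.$$

**Proof.** Let $M=\lceil\log_2(2k)\rceil$ and $\sigma_\lambda=\frac32\,2^\lambda$. Put $i_M=0$ and $g_M=k$. For $\lambda=M-1,\dots,0$, define
$$m_\lambda=\Big\lfloor\frac{g_{\lambda+1}}{\log(K\sigma_\lambda)}\Big\rfloor,\qquad i_\lambda=i_{\lambda+1}+m_\lambda,\qquad g_\lambda=m_\lambda\log\sigma_\lambda-\log3.$$
Then
$$g_{\lambda+1}\Big(1+\frac{\log K}{\log\sigma_\lambda}\Big)^{-1}-\log(3\sigma_\lambda)\le g_\lambda\le g_{\lambda+1}-m_\lambda\log K.$$
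Since $\sum_{\lambda<M}1/\log\sigma_\lambda\le C\log M$, the left inequality gives $g_\lambda\ge kM^{-C}-CM^2$. For large $k$ this is at least $k/(\log k)^{C}$, with a larger $C$, and every $m_\lambda\ge1$. The right inequality then gives $g_\lambda\le k$ and $i_0\le k$.

We claim that, for $j=k+\lambda+i_\lambda$,
$$\|x_j-\Gamma_\rho(\sigma_\lambda s_j)\|\le(\sigma_\lambda-1+e^{-g_\lambda})s_j.\tag{20}$$
For $\lambda=M$ we have $\sigma_Ms_j=\rho$ and $3k\le\sigma_M\le6k$, so (20) follows from Lemma 4.

Assume (20) for $\lambda+1$, and put $j'=k+\lambda+i_{\lambda+1}$. Apply Lemma 5 to the sequences $x_{j'+n}$ and $\Gamma_\rho(\sigma_\lambda s_{j'+n})$, with scale $s_{j'}$, $\Sigma=\{\sigma_\lambda\}$, $\zeta=e^{-g_{\lambda+1}}$ and $m=m_\lambda$. The second inequality in (14) follows from (20) for $\lambda+1$. We have $K^m\zeta\le\sigma_\lambda^{-m}\le1$, and the other hypotheses follow from (19). Therefore
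$$a_m+b_m\le\sigma_\lambda-1+2\nu_m+2K^m\zeta\le\sigma_\lambda-1+3\sigma_\lambda^{-m}.$$
This gives (20) for $\lambda$. Take $i=i_0$ and $g=g_0$. □

**Proposition 1.** *There is an absolute constant $\theta>0$ such that, for all large $k$,*
$$\delta_N\le e^{-\sqrt k},\qquad N=\lfloor k^{1+\theta}\rfloor.$$

**Proof.** *Parameters.* Put $\beta=8C_1+1$, $\theta=1/(4\beta)$ and $n_0=\lfloor k^{1-\theta}\rfloor$. For $n\ge n_0$, define
$$t_n=\tfrac14(n_0/n)^\beta,\qquad\Psi_n=C_1\sum_{j\ge n}t_j,\qquad A_n=N^{3(n-n_0)/k}e^{-Nt_N/4}.$$
For large $k$ we have $\Psi_n\le C_1t_n(1+\frac n{\beta-1})\le nt_n/4$. Since $nt_n$ decreases,
$$e^{\Psi_n-nt_n/2}\le A_{n_0}\quad(n_0\le n\le N),\qquad e^{\Psi_{n_0}-n_0}\le A_{n_0}.\tag{21}$$
Furthermore, $t_N\sim\frac14k^{-1/2}$. Hence, for large $k$,
$$A_N\le\exp\big(3k^\theta\log N-Nt_N/4\big)\le e^{-\sqrt k}.\tag{22}$$
With $i$ as in Lemma 7, it is therefore enough to prove
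$$\delta_{i+n}\le A_ne^{-\Psi_n}\qquad(n_0\le n\le N).\tag{23}$$
The right side increases with $n$. For $n<n_0+k$, (23) follows from (19) and (21).

*Starting the comparison.* Fix $r\in(0,1]$ and $s\in[r/2,r]$, and use the notation of Lemma 7. Put $j_0=k+i-1$. Apply construction (10), with scale $s_{j_0}$, to the sequences
$$x_{j_0+m},\qquad p_m^\sigma=\Gamma_\rho(\sigma s_{j_0+m})\quad(\tfrac34\le\sigma\le\tfrac54).$$
Note that $\frac54s_{j_0}\le\rho$. Write $\mathcal E_m=E_m([1-t_m,1+t_m])$. Values of $\sigma$ that leave this interval are discarded.

By Lemma 7, Lemma 3 and (19), the hypotheses of Lemma 5 hold for $n_0$ steps with $\zeta=2e^{-g}$. Since $n_0=o(g)$,
$$\mathcal E_{n_0}\le2K^{n_0}e^{-g}\le e^{-n_0}.\tag{24}$$

*Induction step.* Let $n\ge n_0$ and $n+k\le N$. Assume (23) at all indices below $n+k$.

We have $\frac34s_{j_0+m}=2^{-i-m}\rho$ and $p_{m+1}^{1+t}=\Gamma_\rho(\frac{1+t}2s_{j_0+m})$. So (9) and Lemma 3 show that, for $n_0\le m\le n$, conditions (11) and (15) hold at index $m$ with $t=t_m$ and
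$$\zeta_m=CN\delta_{i+m}\le CNA_ne^{-\Psi_m}.$$
By (21), $\xi_m=e^{-mt_m/2}+\zeta_m$ satisfies a bound of the same form. Whenever Lemma 6 applies at index $m$, it gives
$$e^{\Psi_{m+1}}\mathcal E_{m+1}\le e^{\Psi_m}\mathcal E_m+CNA_n.$$
Starting from (24) and summing, we obtain successively
$$\mathcal E_m+\xi_m\le CN^2A_ne^{-\Psi_m}\qquad(n_0\le m\le n).$$
By (22), the right side is smaller than both $t_N$ and $1/(2C_1)$ for large $k$. So Lemma 6 does apply at each of these indices.

At $m=n$, (16) shows that $x_{j_0+n}$ satisfies (9) with
$$\delta=CN^2A_ne^{-\Psi_n}\le A_{n+k}e^{-\Psi_{n+k}},$$
because $A_{n+k}=N^3A_n$. As $s$ runs through $[r/2,r]$, the parameter $s_{j_0+n}$ covers $[2^{-(i+n+k)}r,\,2^{1-(i+n+k)}r]$. Larger parameters are covered by the induction hypothesis. Since $r$ was arbitrary, (23) holds at $n+k$. □

We can now prove the main result, which we state in the original variables.

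**Theorem 1.** *There are absolute constants $\alpha>0$ and $\varepsilon_0\in(0,1)$ with the following property. Let $X,Y$ be any Banach spaces, and let $F$ satisfy* (3) *on $\bar U(x_0,2\eta)\subseteq D$. Suppose that, for some $0<\varepsilon\le\varepsilon_0$,*
$$2\ell\eta\le1+\varepsilon,\qquad2\ell_0\eta\le1-\exp\Big(-\big(\log\tfrac1\varepsilon\big)^{1+\alpha}\Big).\tag{25}$$
*Then the iterates* (2) *are defined, lie in $U(x_0,2\eta)$, and converge to a solution $x^*$ of* (1). *This is the only solution in $\bar U(x_0,2\eta)$, and*
$$\|x^*-x_0\|\le\frac{2\eta}{1+\sqrt{1-h_0}}.$$
*For all $n\ge0$,*
$$\|x_n-x^*\|\le2.1\,\eta\,2^{-n},\qquad\|x_{n+1}-x^*\|\le\frac{\ell\|x_n-x^*\|^2}{2(1-\ell_0\|x_n-x_0\|)}.\tag{26}$$

**Proof.** Normalize as above. Lemma 2 gives a solution $x^*$; put $m=u(x^*)$. For $x$ in the closed unit ball, $F(x)=S(x-x^*)$, where $S$ is the mean of $F'$ over $[x^*,x]$. Since $\|S-I\|\le h_0(\|x\|+\|x^*\|)/2<1$, the solution is unique. For $u(x)>0$ we also get
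$$\|x-x^*\|\le2\|F(x)\|/u(x).\tag{27}$$

Integrating the center-Lipschitz condition along $[0,x^*]$ gives $\|x^*\|\le\frac12+\frac12h_0\|x^*\|^2$. Equivalently, $m\ge\sqrt{1-h_0}\,(1-m)$. This proves the bound on $\|x^*-x_0\|$ and shows that $m\ge\frac12\sqrt{1-h_0}$.

Take $\alpha=\theta/2$. The number $N$ of Proposition 1 is at least $C^{-1}(\log\frac1\varepsilon)^{1+\theta}$. So, for small $\varepsilon_0$, (25) gives $2^{-N}\le m/4$, and $\delta:=\delta_N\le1/100$.

For $n\le N$, (9) with $r=1$ and Taylor's formula give
$$u(x_n)\ge(1-\delta)2^{-n},\qquad\|F(x_n)\|\le\tfrac L2(1+\delta)^24^{-n}.$$
By (27), $e_n:=\|x_n-x^*\|\le1.05\cdot2^{-n}$ for these $n$. In particular, $e_N\le m/3$.

Whenever $e_n\le m/3$, we have $u(x_n)\ge2m/3$ and $e_{n+1}\le Le_n^2/(2u(x_n))\le e_n/2$. This proves convergence and the first bound in (26). The second follows from Taylor's formula and the Banach lemma. □

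**Remark 1.** The first inequality in (25) follows from the second when $\ell\le(1+\varepsilon)\ell_0$. Thus, for every $A>0$ and all sufficiently small $\varepsilon$, depending only on $A$, Newton's method converges if
$$\ell\le(1+\varepsilon)\ell_0,\qquad2\ell_0\eta\le1-\varepsilon^A.$$

The majorizing sequences behind (4) and (5) cannot give this. They start from $t_0=0$, $t_1=\eta$ and satisfy
$$t_{n+2}-t_{n+1}=\frac{\ell(t_{n+1}-t_n)^2}{2(1-\ell_0t_{n+1})},$$
possibly with $\ell_0$ in place of $\ell$ for $n=0$. The quantity
$$(1-\ell_0t_n)^2-2\ell_0(1-\ell_0t_n)(t_{n+1}-t_n)$$
starts at $1-h_0$ and never increases. For $n\ge1$ it drops by $\ell_0(\ell-\ell_0)(t_{n+1}-t_n)^2$ at step $n$. Its limit is non-negative if $\{t_n\}$ converges. Since $t_2-t_1\ge\ell_0\eta^2/2$, convergence forces $1-h_0\ge h_0^3(h-h_0)/64$.

**Remark 2.** Theorem 1 is asymptotic. We have not computed $\alpha$ and $\varepsilon_0$, and the proof gives small values. It does not replace (5) for large $\varepsilon$. The optimal margin is positive by Example 1, but we do not determine its order.

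On the real line an explicit answer is possible. The idea that only two-cycles obstruct convergence on an invariant interval is classical; see Kahan [9].

**Theorem 2.** *Let $X=Y=\mathbf R$, assume* (3), *and put $\lambda=\ell/\ell_0$ and $a=\ell_0\eta$. Newton's method converges to a solution if*
$$2a\le1\quad\text{and}\quad(\lambda^2+2\lambda-1)a^2<8\lambda(1-a)^2.\tag{28}$$
*If $\lambda\le12$ and* (28) *fails, then the method does not converge for some $F$ satisfying* (3). *In particular, $h_0\le1$ suffices exactly when $\lambda<3+\sqrt{10}$.*

**Proof.** Rescale, reflect, and decrease $a$ if necessary, so that $x_0=0$, $F(0)=-a<0$, $|F'(x)-1|\le|x|$, and $F'$ is $\lambda$-Lipschitz. Put
$$H=\frac{a^2}{2(1-a)^2},\qquad\vartheta=\frac{4\lambda}{\lambda^2+2\lambda-1}.$$
The second inequality in (28) says that $H<\vartheta$.

Let $t^*$ be the smaller zero of $f(x)=a-x+x^2/2$. On $[0,t^*]$, $F$ increases strictly and $F\ge-f$, so $F$ has exactly one zero $x^*$ there. For $0\le x<x^*$,
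$$x<\mathcal N(x)\le x+f(x)/(1-x)<t^*.\tag{29}$$

We first show that there is no pair $0\le v<x^*<w<t^*$ with
$$\mathcal N(v)\ge w,\qquad\mathcal N(w)\le v,\qquad a\notin(v,w).\tag{30}$$
For such a pair, put $d=w-v$. Then $(F'(v)+F'(w))d\le\int_v^wF'$. Let
$$P(x)=\min\{1-v+\lambda(x-v),\ 1-w+\lambda(w-x)\}.$$
On $[v,w]$ we have $F'\le P+[F'(v)-1+v]+[F'(w)-1+w]$, since both brackets are non-negative. Hence
$$(2-v-w)d\le\int_v^wP=\tfrac12(2-v-w)d+\frac{\lambda^2-1}{4\lambda}d^2,\tag{31}$$
that is, $d/(1-v)\ge\vartheta$. If $v\ge a$, then (29) gives $d/(1-v)\le f(v)/(1-v)^2\le H$. If $w\le a$, then $F(w)\le a^2/2$, so $d\le a^2/(2(1-a))$ and again $d/(1-v)\le H$. Both cases contradict $H<\vartheta$.

We may assume that no iterate equals $x^*$. Let $(v_n,w_n)$ be the interval bounded by the nearest of $x_0,\dots,x_n$ on each side of $x^*$, with $w_n=t^*$ if none lies to the right. We have $x_1=a\in(v_0,w_0)$. Suppose $n\ge1$ is the first index with $x_{n+1}\notin(v_n,w_n)$. One endpoint is $x_n$, and by (29) the other is an earlier iterate. Neither is mapped into the interval, so they satisfy (30), which is impossible.

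Thus $x_{n+1}\in(v_n,w_n)$ for all $n$. If the sequence eventually stays on one side of $x^*$, it is eventually monotone and its limit is a zero. Otherwise $\mathcal N$ interchanges the limits of $v_n$ and $w_n$. As (30) is impossible, both limits equal $x^*$.

For the converse, if $2a>1$, take $F=-f$, which has no zero. If $2a\le1$ and $H\ge\vartheta$, decrease $a$ until $H=\vartheta$. Put $v=a$ and $w=a+a^2/(2(1-a))$. Let $F(0)=-a$, with $F'=P$ on $[v,w]$ and $F'(x)=1-x$ elsewhere. Equality holds in (31), so the iterates are $0,v,w,v,w,\dots$.

The center-Lipschitz condition needs checking only at the vertex of $P$, where it reads $a(\lambda-1)^2\le8\lambda(1-a)$. For $H=\vartheta$ this is $\lambda^4-12\lambda^3-10\lambda^2+4\lambda+1\le0$, which holds for $1\le\lambda\le12$. □

We close with two examples. The first shows that the margin in (25) cannot be removed.

**Example 1.** For every $\varepsilon>0$ we construct an equation with $h_0<1$ and $h\le1+\varepsilon$ for which (2) breaks down.

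Give $\mathbf R^3$ the norm $\|(z,w,y)\|=|z-w|+|w|+|y|$. This is the sum norm in the basis $e_1=(1,0,0)$, $e_2=(1,1,0)$, $e_3=(0,0,1)$. Let $x_0=0$ and
$$F(x)=x-(\eta,0,0)-G(x),\qquad G(z,w,y)=\big(\tfrac12z^2-\psi(w),\ \varphi(z),\ zy+g(y)+\psi(w)\big).$$
The smooth functions $\varphi,\psi,g$ vanish near $0$ and are chosen as follows.

- The derivative $\varphi'\ge0$ has compact support in $(\frac14,\frac58)$ and a positive maximum at $\frac12$. Then $\bar w:=\varphi(\frac12)+\frac14\varphi'(\frac12)>w_*:=\varphi(1)$.
- The derivative $\psi'\ge0$ has compact support in $(w_*,\bar w)$, and $0<b:=\psi(\bar w)<\frac1{32}$.
- Both are scaled so that $\varphi'(t),\psi'(t)\le|t|/2$ and $|\varphi''|,|\psi''|\le\varepsilon/4$.
- The function $g$, specified below, satisfies $|g''|\le1$.

The vectors $G'(x)e_i$ are $(z,\varphi',y)$, $(z-\psi',\varphi',y+\psi')$ and $(0,0,z+g')$. Each has norm at most $\|x\|$. For the second, distinguish the cases $z\ge\varphi'+\psi'$, $0\le z<\varphi'+\psi'$ and $z<0$. Each $G''(x)(e_i,e_j)$ has norm at most $1+2|\varphi''|+2|\psi''|$. So (3) holds with $\ell_0=1$ and $\ell=1+\varepsilon$.

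First take $\eta=\frac12$, and put $v=1-z$. At a point where $\psi'=g'=0$, the Newton step is
$$v^+=\frac v2+\frac{\psi(w)}v,\qquad w^+=\varphi(z)+\varphi'(z)(v-v^+),\qquad y^+=\frac{y(v-v^+)+g(y)+\psi(w)}v.$$
Hence $(v_2,w_2,y_2)=(\frac14,\bar w,0)$ and $(v_3,w_3,y_3)=(\frac18+4b,w_*,4b)$. For $n\ge3$ we have $v_{n+1}=v_n/2$ and $w_n=w_*$.

Let $\chi$ be smooth, supported in $(0.9,1.1)$, and equal to $1$ near $1$. Put $y_n=4b(\frac12+\kappa)^{n-3}$ for $n\ge3$, and
$$g(y)=\sum_{n=3}^{m-1}\kappa v_ny_n\chi(y/y_n)+v_m(y-y_m)\chi(y/y_m).$$
For small $\kappa>0$ the supports are disjoint, and $|g''|\le C\max\{\kappa v_3/y_3,\ v_m/y_m\}$. This is at most $1$ if we take $\kappa$ small and then $m$ large. The third coordinates of $x_3,\dots,x_m$ are then $y_3,\dots,y_m$, and $g'(y_m)=v_m$. Thus $F'(x_m)e_3=0$.

The iterates up to $x_m$ depend continuously on $\eta$ and are unaffected by the last term of $g$. For $\eta$ slightly below $\frac12$, define that term with the perturbed $v_m$ and $y_m$. Then $h_0<1$, and $F'(x_m)$ is still singular.

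**Example 2.** Let $F(x)=x^3-c$ on $[c,2-c]$, with $x_0=1$ and $0\le c<\frac12$, as in [1, Example 5]. There $\eta=(1-c)/3$, $\ell_0=3-c$ and $\ell=2(2-c)$, so $\ell/\ell_0\le4/3$. With these constants the criteria compare as follows.

| Criterion | Admissible $c<\frac12$ |
|---|---|
| $h\le1$ | none |
| (4) | $c\ge(5-\sqrt{13})/3\approx0.4648$ |
| (5) | $c\ge0.4272$, approximately |
| (28) | $c\ge2-\sqrt{10}/2\approx0.4189$ |

The last row is the whole range $h_0\le1$.
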